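\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\edp}{\varepsilon_{\mathrm{DP}}}

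\title{A Short Proof of the Separation between DP-GD and GD\\ in Training Two-Layer CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient noise is the standard means of training a neural network privately, and it is usually expected to cost accuracy. Shi, Wang, Zhang and Cao (2025) studied a task for two-layer Huberized ReLU convolutional neural networks (CNNs) in which it helps: gradient descent (GD) fits the sample but generalizes poorly, while early-stopped differentially private gradient descent (DP-GD) generalizes well. In this paper, we give a short, self-contained proof of their results under their conditions. One inequality, averaged over the filters, controls the training of both algorithms. The test loss of GD is then bounded below by Jensen's inequality, and its test error by varying the test point along one direction that training never updates. The last argument needs a weaker hypothesis than the original one. As a result, the test error bounds for the two algorithms can hold on the same data distribution, which the original hypotheses do not allow.
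\end{abstract}

\section{Introduction}

A trained network can reveal information about its training records. \textit{Differential privacy} (DP) \citep{dwork} limits this leakage, and DP-GD attains it by perturbing each gradient with Gaussian noise. Most analyses treat the perturbation as a source of error.

\citet{shi} showed that it can also be useful. In their model, each input has a weak signal patch and a strong noise patch, and the activation is very flat near zero. GD memorizes the noise patches while its response to the signal stays in the flat region. In DP-GD, the perturbation pushes filters out of that region, and the signal is learned.

The proof is considerably longer than this explanation. It begins with a joint induction on the coefficients of all filters. For GD it continues with a two-stage analysis, a descent argument relative to a constructed reference network, and a total variation estimate for shifted Gaussians. For DP-GD it integrates upper and lower growth estimates for the margins. This leads to the following question:
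\begin{center}
\textit{Can the behavior of both algorithms be derived from one elementary estimate?}
\end{center}
We show that it can. Our contributions are as follows.

\begin{itemize}
\item We show that, for either algorithm, each training margin stays within a constant of a nondecreasing sequence. The proof bounds the average interference between examples by a small multiple of itself plus a small term. An $O(1/t)$ bound on the training loss follows for both algorithms, without the joint induction or the reference network.

\item We give short proofs of the generalization bounds. The lower bounds for GD use only two facts: the response to the signal stays small, and the updates lie in the span of the data. The upper bound for DP-GD follows by counting the filters that are in the linear region.

\item We obtain stronger conclusions. The test error of GD is at least $0.24$ at every iteration, under a weaker hypothesis than the one that gave $0.11$ at late iterations. This yields explicit parameters for which GD fails at every stopping time in the training period, while DP-GD succeeds with a privacy parameter tending to zero.
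\end{itemize}

The privacy guarantee of \citet{shi} needs two qualifications. As in their proof, it concerns data of bounded norm (Section~\ref{sec:setting}). Also, we recover their privacy parameter for the training horizon fixed in their analysis, but for shorter horizons a square-root term must be added (Section~\ref{sec:dp}).

\smallskip
\noindent\textbf{Notations.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The positive constants $c,c',c_0,K$ and those in $O,\Omega,\Theta$ may depend on the exponent $q$ of the activation and on constants implicit in the hypotheses. They never depend on the large constant $C$ in Conditions~\ref{cond:gd} and~\ref{cond:dp}, which is chosen last. A tilde on $O,\Omega,\Theta$ hides logarithmic factors.

\section{Related Work}

\noindent\textbf{Feature learning in two-layer CNNs.} The data model and the signal-noise decomposition are due to \citet{cao}. We use three further observations from that paper: a margin of order $\log T$ nearly stops the growth of a coefficient, a filter of the wrong class switches itself off, and a well-initialized filter grows geometrically. \citet{kou} treated ReLU networks. From them we take the counting of active filters and the reduction of a test error lower bound to anti-concentration of the output on a noise patch. Their total variation proof of anti-concentration, adapted by \citet{shi}, is one of the steps we replace. Recursions of the form $x_{t+1}\approx x_t+ce^{-x_t}$ are used by \citet{kou2} and, for Huberized ReLU, by \citet{zhang}. That GD updates lie in the span of the data is classical. More recently, \citet{xiang} studied alignment and convergence of gradient flow on patch data, without addressing test error.

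\smallskip
\noindent\textbf{Differential privacy.} The closest work is \citet{shi}. We owe to it the statements, the idea that privacy noise carries filters past the activation threshold, and the progress measure $\lambda_i^{(t)}$ below. None of its lemmas is assumed here. \citet{ding} and \citet{xu} study regimes in which privacy noise harms feature learning. For privacy accounting we use the standard composition theorem for Gaussian mechanisms \citep{bun,mironov}.

\section{Problem Setting}\label{sec:setting}

We work in the setting of \citet{shi}.

\begin{definition}
Fix a nonzero $\bmu\in\mathbb R^d$. To sample $(\bx,y)\sim\cD$, draw independently a uniform label $y\in\{\pm1\}$ and a vector $\bxi\sim\cN(\mathbf 0,\sigma_p^2(\bI-\bmu\bmu^\top/\|\bmu\|^2))$. The input $\bx$ consists of the patches $y\bmu$ and $\bxi$ in random order. We write
\[
\mu=\|\bmu\|,\qquad s=\sigma_p\sqrt d,\qquad \snr=\mu/s,\qquad V=\max\{\mu,s\},\qquad V_-=\min\{\mu,s\}.
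\]
\end{definition}

\noindent\textbf{Two-layer CNNs.} The network has filters $\bw_{j,r}\in\mathbb R^d$, for $j\in\{\pm1\}$ and $r\in[m]$, and computes
\[
f(\bW,\bx)=h(y\bmu)+h(\bxi),\qquad h(\bv)=\frac1m\sum_{j,r}j\,\sigma(\ip{\bw_{j,r}}{\bv}).
\]
The Huberized ReLU with threshold $\kappa>0$ and exponent $q\ge3$ is $\sigma(z)=z_+^q/(q\kappa^{q-1})$ for $z\le\kappa$ and $\sigma(z)=z-\kappa+\kappa/q$ for $z>\kappa$. It is convex, and
\begin{equation}\label{eq:sigma}
\sigma'(z)=\min\{1,(z_+/\kappa)^{q-1}\},\qquad z_+-\kappa\le\sigma(z)\le z_+ .
\end{equation}

\noindent\textbf{Training algorithm.} Let $S=\{(\bx_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from $\cD$ and let $\ell(z)=\log(1+e^{-z})$. The training loss is $L_S(\bW)=\frac1n\sum_i\ell(y_if(\bW,\bx_i))$. The test loss and test error are
\[
L_\cD(\bW)=\EE_\cD\,\ell(yf(\bW,\bx)),\qquad \cR_\cD(\bW)=\PP_\cD(yf(\bW,\bx)<0).
\]
DP-GD iterates
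\[
\bw_{j,r}^{(t+1)}=\bw_{j,r}^{(t)}-\eta\big(\nabla_{\bw_{j,r}}L_S(\bW^{(t)})+\bb_{j,r,t}\big),
\]
with independent $\bw_{j,r}^{(0)}\sim\cN(\mathbf 0,\sigma_0^2\bI)$ and $\bb_{j,r,t}\sim\cN(\mathbf 0,\sigma_b^2\bI)$. GD is the case $\sigma_b=0$. We write $h_t$ for the function $h$ at $\bW^{(t)}$. Throughout, $\delta\in(0,1/6]$, and $T\ge3$ is the maximum number of iterations, denoted $T^*$ or $\tilde T^*$ by \citet{shi}.

\smallskip
\noindent\textbf{Privacy.} Call a dataset \textit{bounded} if all its patches have norm at most $2V$. An algorithm $\mathcal A$ is $(\edp,\delta)$-DP on bounded datasets if $\PP(\mathcal A(S)\in E)\le e^{\edp}\PP(\mathcal A(S')\in E)+\delta$ for all events $E$ and all bounded $S,S'$ that differ in one example. Some restriction is needed, because unclipped gradients have unbounded sensitivity. \citet{shi} likewise bound the sensitivity on an event where the noise patch is short, and add its failure probability to $\delta$. We prove $(\edp,\delta/2)$-DP on bounded datasets, which gives $(\edp,\delta)$-DP in their sense. If longer patches are first rescaled to norm $2V$, the guarantee holds for all datasets, and the run is unchanged on the event used in our proofs.

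\section{Main Results}

In this section, we state the three theorems and compare them with Theorems 1--3 of \citet{shi}. The two conditions are theirs, with the logarithms in their requirement $\snr^{-1}\ge\tilde\Omega(n^{1/q})$ written out.

\subsection{Noise Memorization of GD}

\begin{condition}\label{cond:gd}
Let $\Lambda=\log(4\kappa/(\sigma_0s))$. For a sufficiently large constant $C$:
\begin{enumerate}
\item $\kappa=O(1)$.
\item $\snr^{-q}\ge Cn\Lambda\log^{q/2}(m/\delta)$.
\item $d\ge Cm^{\frac{2q}{q-2}}(n/\kappa)^{\frac{2q-2}{q-2}}\log^2(mn^2/\delta)\log^2T$.
\item $n\ge C\log(m/\delta)$ and $m\ge C\log(nT/\delta)$.
\item $\displaystyle \frac{Cn\sqrt{\log(n^2/\delta)}\,\log T}{\sigma_pd}\le\sigma_0\le\frac{\kappa^{(q-1)/(q-2)}}{C\max\{\mu(m^2n)^{1/(q-2)}\sqrt{\log(mn/\delta)},\,s\}}$.
\item $\eta\le1/(CV^2)$.
\end{enumerate}
\end{condition}

Items 1 and 5 give $1\le\Lambda\le\log d$, so $\Lambda$ is a logarithmic factor.

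\begin{theorem}\label{thm:gd}
Under Condition~\ref{cond:gd}, let $T_1=\big\lceil K\Lambda\kappa^{q-1}mn/(\eta\sigma_0^{q-2}s^q)\big\rceil$ for a suitable constant $K$. With probability at least $1-\delta$, GD satisfies the following.
\begin{enumerate}
\item For all $T_1<t\le T$, we have $L_S(\bW^{(t)})\le\dfrac{Knm^2}{\eta\mu^2(t-T_1)}$.
\item For all $0\le t\le T$, we have $L_\cD(\bW^{(t)})\ge0.6$.
\item For all $0\le t\le T$, we have $\cR_\cD(\bW^{(t)})\ge0.24$, provided that
\begin{equation}\label{eq:extra}
\snr^{-q}\ge Cm\log^{q/2}(m/\delta).
\end{equation}
\end{enumerate}
\end{theorem}

This contains Theorem 1 of \citet{shi}. Part 1 gives training loss $\epsilon$ within their horizon $T_1+\tilde O(m^3n/(\eta\epsilon\mu^2))$, with a factor $m$ to spare. Parts 2 and 3 improve their constants $0.1$ and $0.11$, and part 3 needs no waiting time. In place of \eqref{eq:extra}, they assume $\sigma_0\le C_3/(m\mu\sqrt d)$ for a small constant $C_3\le 1$. With the lower bound in item 5, that assumption forces
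\begin{equation}\label{eq:forced}
\snr^{-1}\ge Cmn,
\end{equation}
which implies \eqref{eq:extra} because $n\ge\log(m/\delta)$. Note also that \eqref{eq:extra} follows from item 2 whenever $m\le n$.

\smallskip
\noindent\textbf{Overview of proof technique.} The same decomposition serves for both algorithms. Write $M_i^{(t)}=y_if(\bW^{(t)},\bx_i)$ for the margin and $g_i^{(t)}=-\ell'(M_i^{(t)})=1/(1+e^{M_i^{(t)}})$.

\begin{definition}\label{def:coef}
Let $\bp_{j,r}^{(t)}=\bw_{j,r}^{(0)}-\eta\sum_{u<t}\bb_{j,r,u}$ and $\nu_t^2=\sigma_0^2+\eta^2\sigma_b^2t$. Define
\[
\gamma_{j,r}^{(t)}=\frac{\eta\mu^2}{nm}\sum_{u<t}\sum_{i=1}^ng_i^{(u)}\sigma'(\ip{\bw_{j,r}^{(u)}}{y_i\bmu}),\qquad
\rho_{j,r,i}^{(t)}=\frac{\eta\|\bxi_i\|^2}{nm}\sum_{u<t}g_i^{(u)}\sigma'(\ip{\bw_{j,r}^{(u)}}{\bxi_i}),
\]
and $\lambda_i^{(t)}=\frac1m\sum_r\big(\gamma_{y_i,r}^{(t)}+\rho_{y_i,r,i}^{(t)}\big)$.
\end{definition}

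The vector $\bp_{j,r}^{(t)}\sim\cN(\mathbf 0,\nu_t^2\bI)$ is independent of the data. The sequences $\gamma,\rho,\lambda$ start at zero and are nondecreasing. Summing the updates gives
\begin{equation}\label{eq:dec}
\bw_{j,r}^{(t)}=\bp_{j,r}^{(t)}+j\gamma_{j,r}^{(t)}\frac{\bmu}{\mu^2}+\sum_{i=1}^njy_i\rho_{j,r,i}^{(t)}\frac{\bxi_i}{\|\bxi_i\|^2}.
\end{equation}

The central estimate is $M_i^{(t)}=\lambda_i^{(t)}+O(1)$ (Lemma~\ref{lem:margin}). It implies that $e^{\lambda_i^{(t)}}$ grows at least linearly while some filter of class $y_i$ is in the linear region on example $i$ (Lemma~\ref{lem:rate}). For GD this is the case from time $T_1$ on. The resulting bound on $\sum_tg_i^{(t)}$ keeps the response to the signal at its initial scale.

For the test error, we choose a direction orthogonal to the data and to all initial filters but one. Moving a test patch along it changes exactly one neuron, at every iteration. Anti-concentration of the output then reduces to a bound on a one-dimensional Gaussian density.

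\subsection{Signal Learning of DP-GD}\label{sec:dp}

\begin{condition}\label{cond:dp}
For a sufficiently large constant $C$:
\begin{enumerate}
\item $\kappa^2\le V_-^2/(Cm^2V^2)$.
\item $\snr^{-1}\le\min\{\sqrt d/(Cm^2),\ \sqrt n/C\}$.
\item $d\ge C\max\{m^4n^2,\ m^2n^2\kappa^{-2}\log(n^2/\delta)\log^2T\}$.
\item $n\ge C\log(m/\delta)$ and $m\ge C\log(nT/\delta)$.
\item $\sigma_0\le\min\{1/(Cms),\ \kappa/(CV\sqrt{\log(mn/\delta)})\}$.
\item $Cm^3\kappa^2V^2/(\mu^2V_-^2)\le\eta\le m/(C\mu^2)$.
\item $0<\sigma_b\le\big(C\eta V\sqrt T\log^2(mnT/\delta)\big)^{-1}$.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:train}
Under Condition~\ref{cond:dp}, let $\tilde T_1=\lceil16\kappa^2/(\eta^2\sigma_b^2V^2)\rceil$. With probability at least $1-\delta$, DP-GD satisfies
\[
L_S(\bW^{(t)})\le\frac{Knm^2}{\eta V^2(t-\tilde T_1)}\qquad\text{for all }\tilde T_1<t\le T.
\]
\end{theorem}

Since $V_-\le V$, the loss is at most $\epsilon$ at the horizon used by \citet{shi},
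\begin{equation}\label{eq:horizon}
T=\Theta\Big(\frac{\kappa^2}{\eta^2\sigma_b^2V_-^2}+\frac{nm^2}{\eta\epsilon V^2}\Big).
\end{equation}
This is their Theorem 2.

\begin{theorem}\label{thm:dp}
Under Condition~\ref{cond:dp}, let $\sigma_b=\Theta\big(\mu/(V\sqrt{\eta m^3})\big)$ and $\tilde T_2=\Theta(m/(\eta\mu^2))$, with $\tilde T_2\le T$. With probability at least $1-\delta$,
\[
\cR_\cD(\bW^{(\tilde T_2)})\le4me^{-cm^2}\le0.01.
\]
The first $\tilde T_2$ iterations are $(\edp,\delta/2)$-DP on bounded datasets, where
\[
\edp=O\Big(a+\sqrt{a\log(2/\delta)}\Big),\qquad a=\frac{m^3V^4}{n^2\mu^4}.
\]
For the horizon \eqref{eq:horizon} with $\epsilon\le1$, the requirement $\tilde T_2\le T$ is automatic and $\edp=O(a\log(2/\delta))$.
\end{theorem}

The last sentence gives Theorem 3 of \citet{shi}. We also allow shorter horizons, such as $T=\tilde T_2$, for which $a$ can tend to zero. In that regime the bound $O(a\log(2/\delta))$ fails, as we show in Appendix~\ref{app:privacy}. The computation in \citet{shi} gives $1+O(a\log(2/\delta))$ there, and Theorem~\ref{thm:dp} implies this bound as well.

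\smallskip
\noindent\textbf{Overview of proof technique.} From time $\tilde T_1$ on, the accumulated noise alone places some filter in the linear region, so Lemma~\ref{lem:rate} gives Theorem~\ref{thm:train}. Up to time $\tilde T_2$ all coefficients are $O(1)$, so each $g_i^{(t)}$ is at least a constant. During the second half of this period, a quarter of the filters are in the linear region on the signal. The signal output therefore reaches a constant, while the response to a fresh noise patch is of order at most $1/m$.

\section{An Explicit Example}\label{sec:example}

Inequality \eqref{eq:forced} contradicts item 2 of Condition~\ref{cond:dp}. Thus the two test \textit{error} bounds of \citet{shi} never apply to the same distribution, although their test loss bound is not affected. Under \eqref{eq:extra} the two regimes overlap. Let $n$ be large, and take
\begin{gather*}
q=3,\qquad\mu=1,\qquad s=n^{0.4},\qquad d=n^{14},\qquad m=\lceil n^{0.1}\rceil,\\
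\kappa=\delta=n^{-2},\qquad\sigma_0=n^{-6},\qquad\eta=n^{-1}.
\end{gather*}
Run GD with $T=n^3$, and run DP-GD with $\sigma_b=n^{-0.05}$ and $T=\tilde T_2=nm$.

Item 4 of both conditions is clear. Up to constants and logarithms, Condition~\ref{cond:gd} further asks for
\[
s^3\ge n,\qquad d\ge n^{12.6},\qquad n^{-6.4}\le\sigma_0\le n^{-5.2},\qquad\eta\le n^{-0.8},
\]
and Condition~\ref{cond:dp} asks for
\[
\kappa\le n^{-0.5},\quad s\le n^{0.5},\quad d\ge n^{6.2},\quad\sigma_0\le n^{-2.4},\quad n^{-2.9}\le\eta\le n^{0.1},\quad\sigma_b\le n^{0.05}.
\]
Each inequality holds with a power of $n$ to spare. Moreover, $m\le n$, $T_1=\tilde O(n^{2.9})$ and $a=\Theta(n^{-0.1})$. Hence, with high probability, GD reaches training loss $O(n^{-0.8})$ and has test error at least $0.24$ at every iteration. With the same distribution, network, initialization scale and learning rate, DP-GD has test error $o(1)$ and $\edp=O(n^{-0.05}\sqrt{\log n})$.

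\section{Conclusion and Future Work}

One averaged estimate on the margins describes the training of both GD and DP-GD in this model, and the generalization bounds follow from it by short Gaussian computations. The proof also shows that the separation in test error occurs on a common distribution and survives early stopping of GD. It would be interesting to determine how far \eqref{eq:extra} can be relaxed when $m$ is much larger than $n$.

\begin{thebibliography}{99}

\bibitem[Bun and Steinke(2016)]{bun}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \textit{Theory of Cryptography Conference}, 2016.

\bibitem[Cao et~al.(2022)]{cao}
Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu. Benign overfitting in two-layer convolutional neural networks. In \textit{NeurIPS}, 2022. arXiv:2202.06526.

\bibitem[Ding et~al.(2025)]{ding}
M.~Ding et al. Understanding private learning from feature perspective. arXiv:2511.18006, 2025.

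\bibitem[Dwork et~al.(2006)]{dwork}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \textit{Theory of Cryptography Conference}, 2006.

\bibitem[Kou et~al.(2023a)]{kou}
Y.~Kou, Z.~Chen, Y.~Chen and Q.~Gu. Benign overfitting in two-layer ReLU convolutional neural networks. In \textit{ICML}, 2023. arXiv:2303.04145.

\bibitem[Kou et~al.(2023b)]{kou2}
Y.~Kou, Z.~Chen and Q.~Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. In \textit{NeurIPS}, 2023. arXiv:2310.18935.

\bibitem[Mironov(2017)]{mironov}
I.~Mironov. R\'enyi differential privacy. In \textit{IEEE Computer Security Foundations Symposium}, 2017.

\bibitem[Shi et~al.(2025)]{shi}
Z.~Shi, P.~Wang, C.~Zhang and Y.~Cao. Towards understanding generalization in DP-GD: A case study in training two-layer CNNs. arXiv:2511.22270, 2025.

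\bibitem[Xiang and Chakraborty(2026)]{xiang}
W.~Xiang and S.~Chakraborty. Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks. arXiv:2612.02304, 2026.

\bibitem[Xu and Chen(2026)]{xu}
R.~Xu and K.~Chen. Differential privacy in two-layer networks: How DP-SGD harms fairness and robustness. arXiv:2603.04881, 2026.

\bibitem[Zhang et~al.(2025)]{zhang}
C.~Zhang, P.~Gao, D.~Zou and Y.~Cao. Gradient descent robustly learns the intrinsic dimension of data in training convolutional neural networks. arXiv:2504.08628, 2025.

\end{thebibliography}

\appendix

\section{Preliminary Lemmas}

The three lemmas of this section hold both for GD under Condition~\ref{cond:gd} and for DP-GD under Condition~\ref{cond:dp}. Put
\[
\theta=2\sqrt{\log(4n^2/\delta)/d},\qquad\beta=\sigma_0\mu\sqrt{2\log(16m/\delta)}.
\]
Besides item 4 and $\kappa=O(1)$, they use only the following consequences of the conditions:
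\begin{equation}\label{eq:common}
d\ge10(n+2m),\qquad\nu_TV\le\tfrac1{10},\qquad2\eta s^2\le nm,\qquad n\theta\log T=O(\kappa/\sqrt C).
\end{equation}
In Condition~\ref{cond:gd} these come from items 3, 5, 6 and 5, respectively. In Condition~\ref{cond:dp} they come from item 3, items 5 and 7, items 2 and 6, and item 3.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for all $i\ne k$, all $j$, all $t\le T$ and all $\bv\in\{\pm\bmu,\bxi_1,\dots,\bxi_n\}$.
\begin{enumerate}
\item[(a)] $s^2/2\le\|\bxi_i\|^2\le2s^2$ and $|\ip{\bxi_i}{\bxi_k}|\le\theta\|\bxi_k\|^2$. Each label occurs at least $n/4$ times.
\item[(b)] At least $m/4$ indices $r$ satisfy $\ip{\bp_{j,r}^{(t)}}{\bv}\ge\nu_t\|\bv\|/2$.
\item[(c)] $\frac1m\sum_{j,r}\max_{u\le t}|\ip{\bp_{j,r}^{(u)}}{\bv}|\le5\nu_t\|\bv\|\le1$.
\item[(d)] $\|\bp_{j,r}^{(t)}\|\le2\nu_t\sqrt d$ and $|\ip{\bw_{j,r}^{(0)}}{\bmu}|\le\beta$ for all $r$.
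\item[(e)] The distance from $\bw_{1,1}^{(0)}$ to the span of $\bmu,\bxi_1,\dots,\bxi_n$ and the other initial filters is at least $\sigma_0\sqrt d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
After normalization, the squared norms in (a) and (d) and the squared distance in (e) are $\chi^2$ variables with between $0.9d$ and $d$ degrees of freedom. Each leaves $[d/2,2d]$ with probability at most $2e^{-cd}$. Given $\bxi_k$, we have $\ip{\bxi_i}{\bxi_k}\sim\cN(0,\sigma_p^2\|\bxi_k\|^2)$. By the Gaussian tail bound, the inner product bounds in (a) and (d) add failure probabilities at most $\delta/2$ and $\delta/4$. By Hoeffding's inequality, the label count fails with probability at most $2e^{-n/8}$.

Now condition on the data. A standard Gaussian exceeds $1/2$ with probability greater than $0.3$, so each instance of (b) fails with probability at most $e^{-cm}$. The left side of (c) has mean at most $4\nu_t\|\bv\|$, by Doob's $L^2$ maximal inequality. As a function of the underlying standard Gaussians, it is Lipschitz with constant $\sqrt{2/m}\,\nu_t\|\bv\|$. By Gaussian concentration, it exceeds $5\nu_t\|\bv\|$ with probability at most $e^{-m/4}$. The second inequality in (c) follows from (a) and \eqref{eq:common}.

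The exponential terms sum to at most $O(nmT)e^{-cm}+2e^{-n/8}$, which is at most $\delta/4$ by item 4.
\end{proof}

From now on we work on this event. Define the interference at a filter, and its average, by
\[
\zeta_{j,r}=\theta\sum_{k=1}^n\rho_{j,r,k}^{(T)},\qquad Z=\frac1m\sum_{j,r}\zeta_{j,r}.
\]
The coefficients are nondecreasing and $\bxi_k\perp\bmu$. So \eqref{eq:dec} gives, for all $t\le T$,
\begin{gather}
\ip{\bw_{j,r}^{(t)}}{\bmu}=j\gamma_{j,r}^{(t)}+\ip{\bp_{j,r}^{(t)}}{\bmu},\label{eq:sig}\\
\big|\ip{\bw_{j,r}^{(t)}}{\bxi_i}-jy_i\rho_{j,r,i}^{(t)}-\ip{\bp_{j,r}^{(t)}}{\bxi_i}\big|\le\zeta_{j,r}.\label{eq:noi}
\end{gather}

\begin{lemma}\label{lem:margin}
We have $Z=O(n\theta\log T)$. With $D=4\kappa+3$, for all $i$ and all $t\le T$,
\begin{equation}\label{eq:margin}
|M_i^{(t)}-\lambda_i^{(t)}|\le D,\qquad\text{and hence}\qquad g_i^{(t)}\ge\tfrac12e^{-D-\lambda_i^{(t)}}.
\end{equation}
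Moreover, for each such $i$ and $t$ there is an $r$ with
\begin{equation}\label{eq:good}
\ip{\bp_{y_i,r}^{(t)}}{\bxi_i}-\zeta_{y_i,r}\ge\nu_ts/3-4Z.
\end{equation}
\end{lemma}

\begin{proof}
In $M_i^{(t)}$, replace the two activations of filter $(j,r)$ by $(jy_i\gamma_{j,r}^{(t)})_+$ and $(jy_i\rho_{j,r,i}^{(t)})_+$. The result is $\lambda_i^{(t)}$. By \eqref{eq:sigma}, $|\sigma(z)-z'_+|\le\kappa+|z-z'|$. So \eqref{eq:sig}, \eqref{eq:noi} and Lemma~\ref{lem:event}(c) give
\begin{equation}\label{eq:D0}
|M_i^{(t)}-\lambda_i^{(t)}|\le D_0:=4\kappa+2+Z.
\end{equation}

We next bound $Z$ in terms of itself. Fix $i$. Since $2\eta s^2\le nm$, step $t$ increases each $\rho_{j,r,i}$ by at most $g_i^{(t)}\le1$.

For $j=y_i$, the average $\frac1m\sum_r\rho_{j,r,i}^{(t)}$ is at most $\lambda_i^{(t)}$. Once it exceeds $D_0+\log T$, we have $g_i^{(t)}\le e^{-M_i^{(t)}}\le1/T$, and all remaining steps together add at most $1$. Its final value is thus at most $D_0+\log T+2$.

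For $j=-y_i$, suppose that $\rho_{j,r,i}^{(t)}$ exceeds $\max_{u\le T}|\ip{\bp_{j,r}^{(u)}}{\bxi_i}|+\zeta_{j,r}$. Then $\ip{\bw_{j,r}^{(t)}}{\bxi_i}<0$ by \eqref{eq:noi}, and the coefficient stops growing. It overshoots this level by at most $1$, so $\frac1m\sum_r\rho_{j,r,i}^{(T)}\le2+Z$ by Lemma~\ref{lem:event}(c).

Adding the two bounds and summing over $i$, we obtain
\[
Z\le n\theta\,(\log T+4\kappa+6+2Z).
\]
By \eqref{eq:common}, $n\theta\le1/4$, so the last term can be absorbed on the left. This gives $Z=O(n\theta\log T)$. In particular $Z\le1$, and \eqref{eq:D0} yields \eqref{eq:margin}.

Finally, the $\zeta_{j,r}$ sum to $mZ$. Among the at least $m/4$ filters given by Lemma~\ref{lem:event}(b) for $j=y_i$ and $\bv=\bxi_i$, one therefore has $\zeta_{y_i,r}\le4Z$. Since $\|\bxi_i\|/2\ge s/3$, it satisfies \eqref{eq:good}.
\end{proof}

Say that example $i$ is \textit{active} at time $t$ through the patch $\bv\in\{y_i\bmu,\bxi_i\}$ if $\ip{\bw_{y_i,r}^{(t)}}{\bv}\ge\kappa$ for some $r$.

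\begin{lemma}\label{lem:rate}
Let $t_0<t\le T$. Suppose that at each time $u$ with $t_0\le u<t$, example $i$ is active through a patch of norm at least $B$. Then
\[
\max\big\{g_i^{(t)},\,\ell(M_i^{(t)})\big\}\le\frac{2e^{2D}nm^2}{\eta B^2(t-t_0)}.
\]
\end{lemma}

\begin{proof}
At each such time, one filter of class $y_i$ has $\sigma'=1$ on that patch. By Definition~\ref{def:coef}, $\lambda_i^{(u+1)}-\lambda_i^{(u)}\ge\eta B^2g_i^{(u)}/(nm^2)$. By \eqref{eq:margin},
\[
e^{\lambda_i^{(u+1)}}-e^{\lambda_i^{(u)}}\ge e^{\lambda_i^{(u)}}\big(\lambda_i^{(u+1)}-\lambda_i^{(u)}\big)\ge\frac{\eta B^2}{2e^Dnm^2}.
\]
Sum over $u$, and note that both $g_i^{(t)}$ and $\ell(M_i^{(t)})$ are at most $e^{-M_i^{(t)}}\le e^{D-\lambda_i^{(t)}}$.
\end{proof}

\section{Noise Memorization of GD}

In this section, we prove Theorem~\ref{thm:gd}. Here $\bp_{j,r}^{(t)}=\bw_{j,r}^{(0)}$ and $\nu_t=\sigma_0$ for all $t$. Items 5 and 6 of Condition~\ref{cond:gd} and Lemma~\ref{lem:margin} give
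\begin{equation}\label{eq:gdsmall}
Z=O(\sigma_0s/C),\qquad\max\{\sigma_0s,\beta\}=O(\kappa/C),\qquad A:=\frac{\eta s^2}{nm}\cdot\frac{(\sigma_0s)^{q-2}}{\kappa^{q-1}}\le1.
\end{equation}
In this notation $T_1=\lceil K\Lambda/A\rceil$.

\subsection{Training Loss Analysis}

Suppose that example $i$ is active through neither patch at a time $t\le T$. We show that $t<T_1$.

First, $M_i^{(t)}\le2\kappa$. By \eqref{eq:margin}, for all $u\le t$ we have $\lambda_i^{(u)}\le\lambda_i^{(t)}\le2\kappa+D$, and so $g_i^{(u)}\ge c$. Take $r$ from \eqref{eq:good} at time $0$. By \eqref{eq:noi} and \eqref{eq:gdsmall},
\[
x_u:=\frac{\sigma_0s}4+\rho_{y_i,r,i}^{(u)}\le\ip{\bw_{y_i,r}^{(u)}}{\bxi_i}\qquad\text{for all }u\le T.
\]
Thus $x_0\le x_u\le x_t<\kappa$ for $u\le t$, and for $u<t$,
\[
x_{u+1}-x_u\ge\frac{c\,\eta s^2}{2nm}\Big(\frac{x_u}\kappa\Big)^{q-1}\ge c'Ax_u,
\]
where we may take $c'\le1$. It follows that $(1+c'A)^t<\kappa/x_0=e^\Lambda$. Hence $t<2\Lambda/(c'A)\le T_1$, provided $K\ge2/c'$.

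So every example is active at all times in $[T_1,T]$. Both of its patches have norm at least $\mu$, by item 2. Lemma~\ref{lem:rate} with $B=\mu$ proves part 1. Using $g_i^{(t)}\le1$ for $t\le T_1$, it also gives
\begin{equation}\label{eq:G}
G:=\frac1n\sum_{i=1}^n\sum_{t<T}g_i^{(t)}=O\Big(\frac\Lambda A+\frac{nm^2\log T}{\eta\mu^2}\Big).
\end{equation}

\subsection{Generalization Error Analysis}

\noindent\textbf{The signal stays small.} We claim that $\gamma_{j,r}^{(t)}\le\beta$ for all $t\le T$. If this holds at all times $u<t$, then $|\ip{\bw_{j,r}^{(u)}}{\bmu}|\le2\beta$ at those times, by \eqref{eq:sig} and Lemma~\ref{lem:event}(d). Definition~\ref{def:coef}, \eqref{eq:sigma} and \eqref{eq:G} then give
\[
\frac{\gamma_{j,r}^{(t)}}\beta\le\frac{\eta\mu^2}{m\beta}\Big(\frac{2\beta}\kappa\Big)^{q-1}G
=O\Big(n\Lambda\,\snr^q\log^{\frac{q-2}2}\frac m\delta\Big)+O\Big(\frac{nm^2\beta^{q-2}}{\kappa^{q-1}}\cdot\frac{\log T}m\Big).
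\]
The first term is $O(1/C)$ by item 2, and the second is $O(1/C)$ by items 4 and 5. This proves the claim. Now $h_t(\pm\bmu)$ is a difference of two numbers in $[0,\sigma(2\beta)]$, so
\begin{equation}\label{eq:hsmall}
|h_t(\pm\bmu)|\le\sigma(2\beta)\le0.1\qquad\text{for all }t\le T.
\end{equation}

\noindent\textbf{Test loss.} The label of a test point is independent of its noise patch, so $\EE[y\,h_t(\bxi)]=0$. By Jensen's inequality and \eqref{eq:hsmall},
\[
L_\cD(\bW^{(t)})\ge\ell\big(\EE[y\,h_t(y\bmu)]\big)\ge\ell(0.1)>0.6.
\]
This proves part 2.

\smallskip
\noindent\textbf{Test error.} If $|h_t(\bxi)|>\sigma(2\beta)$, then by \eqref{eq:hsmall} the output has the sign of $h_t(\bxi)$ for both values of $y$. Therefore
\begin{equation}\label{eq:half}
\cR_\cD(\bW^{(t)})\ge\tfrac12\,\PP\big(|h_t(\bxi)|>\sigma(2\beta)\big).
\end{equation}

Let $\be$ be the unit vector along the component of $\bw_{1,1}^{(0)}$ orthogonal to the span in Lemma~\ref{lem:event}(e). By \eqref{eq:dec}, at every time $t$ we have $\ip{\bw_{1,1}^{(t)}}{\be}\ge\sigma_0\sqrt d/2$, and all other filters are orthogonal to $\be$. Since $\be\perp\bmu$, we can write $\bxi=\bxi'+\sigma_pN\be$, with $N\sim\cN(0,1)$ independent of $\bxi'$. Then
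\[
m\,h_t(\bxi)=\sigma(X)+(\text{a function of }\bxi'),\qquad X=\ip{\bw_{1,1}^{(t)}}{\bxi}.
\]
Given $\bxi'$, the variable $X$ is Gaussian with standard deviation at least $\sigma_0s/2$. Its conditional density is thus at most $1/(\sigma_0s)$.

Let $z_0=\sigma_0s/100$. Both $z_0$ and $2\beta$ are at most $\kappa$, so \eqref{eq:extra} gives
\[
\frac{2m\,\sigma(2\beta)}{\sigma(z_0)}=2m\Big(\frac{2\beta}{z_0}\Big)^q=O\Big(m\,\snr^q\log^{q/2}\frac m\delta\Big)<1.
\]
Given $\bxi'$, the event $|h_t(\bxi)|\le\sigma(2\beta)$ therefore confines $\sigma(X)$ to an interval shorter than $\sigma(z_0)$. By convexity, $\sigma(x+z_0)-\sigma(x)\ge\sigma(z_0)$ for $x\ge0$. So the nonnegative values of $X$ compatible with this event lie in an interval of length $z_0$, and
\[
\PP\big(X\ge0,\ |h_t(\bxi)|\le\sigma(2\beta)\big)\le\frac{z_0}{\sigma_0s}=0.01.
\]
Since $\PP(X\ge0)=1/2$, the probability in \eqref{eq:half} is at least $0.49$. This proves part 3. \qed

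\section{Signal Learning of DP-GD}

In this section, we assume Condition~\ref{cond:dp}.

\subsection{Training Loss Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Let $\tilde T_1\le t\le T$, so that $\nu_tV\ge4\kappa$. If $V=\mu$, every example is active through its signal patch, by Lemma~\ref{lem:event}(b) and \eqref{eq:sig}. If $V=s$, every example is active through its noise patch, by \eqref{eq:good} and \eqref{eq:noi}. Indeed, $Z=O(\kappa/\sqrt C)$, so $4\kappa/3-4Z\ge\kappa$. Now apply Lemma~\ref{lem:rate} with $B=V/\sqrt2$.
\end{proof}

\subsection{Generalization Error Analysis}

\begin{proof}[Proof of the test error bound in Theorem~\ref{thm:dp}]
Write $\tau=\tilde T_2$, and note that $\tau\ge2$ by item 6. The choices of $\sigma_b$ and $\tau$ give $\eta\sigma_b\sqrt\tau=\Theta(1/(mV))$. Items 1 and 5 give $\sigma_0V\le\kappa\le\mu/(\sqrt C\,mV)\le1/m$. Hence
\begin{equation}\label{eq:nu}
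\nu_t=\Theta\big(1/(mV)\big)\quad\text{and}\quad\nu_t\mu/2\ge\kappa\qquad\text{for }\tau/2\le t\le\tau.
\end{equation}

Since $g_i^{(t)}\le1$ and $\sigma'\le1$, Definition~\ref{def:coef} and item 2 give
\[
\gamma_{j,r}^{(\tau)}\le\frac{\eta\mu^2\tau}m=O(1),\qquad\rho_{j,r,i}^{(\tau)}\le\frac{2\eta s^2\tau}{nm}=O(1).
\]
By \eqref{eq:margin}, it follows that $g_i^{(t)}\ge c$ for all $t\le\tau$.

Fix $j$. At each of the $\lfloor\tau/2\rfloor$ times $t\in[\tau/2,\tau)$, at least $m/4$ filters have $\ip{\bw_{j,r}^{(t)}}{j\bmu}\ge\kappa$, by Lemma~\ref{lem:event}(b), \eqref{eq:sig} and \eqref{eq:nu}. At least $n/4$ examples have label $j$. Therefore
\begin{equation}\label{eq:count}
\frac1m\sum_r\gamma_{j,r}^{(\tau)}\ge\frac1m\cdot\frac{\eta\mu^2}{nm}\cdot\Big\lfloor\frac\tau2\Big\rfloor\cdot\frac m4\cdot\frac n4\cdot c\ge c_0 .
\end{equation}
By \eqref{eq:sigma}, \eqref{eq:sig} and Lemma~\ref{lem:event}(c), and because $m\ge C$,
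\[
j\,h_\tau(j\bmu)\ge c_0-\kappa-5\nu_\tau\mu\ge c_0-O(1/m)\ge c_0/2 .
\]

A test point is thus misclassified only if $|h_\tau(\bxi)|>c_0/2$. This requires $|\ip{\bw_{j,r}^{(\tau)}}{\bxi}|>c_0/2$ for some filter. Since $\bxi\perp\bmu$, \eqref{eq:dec} shows that this inner product is a centered Gaussian with standard deviation at most
\[
\sigma_p\Big(\|\bp_{j,r}^{(\tau)}\|+\sum_i\frac{\rho_{j,r,i}^{(\tau)}}{\|\bxi_i\|}\Big)=O\Big(\nu_\tau s+\frac n{\sqrt d}\Big)=O(1/m).
\]
Here we used Lemma~\ref{lem:event}(a) and (d), \eqref{eq:nu} and item 3. A union bound over the $2m$ filters gives $\cR_\cD(\bW^{(\tau)})\le4me^{-cm^2}\le0.01$.
\end{proof}

\subsection{Privacy Guarantee}\label{app:privacy}

We use the following standard result.

\begin{lemma}[\citealp{bun,mironov}]\label{lem:gauss}
Suppose that $\tau$ adaptively chosen queries, each of $\ell_2$-sensitivity at most $\Delta$, are answered with independent $\cN(\mathbf 0,\sigma_b^2\bI)$ noise. Let $\varrho=\tau\Delta^2/(2\sigma_b^2)$. Then any function of the answers is $\big(\varrho+2\sqrt{\varrho\log(1/\delta')},\delta'\big)$-DP, for every $\delta'\in(0,1)$.
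\end{lemma}

\begin{proof}[Proof of the remaining claims in Theorem~\ref{thm:dp}]
In a bounded dataset, the gradient of one example's loss with respect to one filter has norm at most $4V/m$. There are $2m$ filters, so $\nabla L_S(\bW)$ has sensitivity $\Delta=O(V/(n\sqrt m))$ at every $\bW$. The initialization is independent of the data. We may therefore apply Lemma~\ref{lem:gauss} with $\delta'=\delta/2$ and
\[
\varrho=O\Big(\frac m{\eta\mu^2}\cdot\frac{V^2}{n^2m}\cdot\frac{\eta m^3V^2}{\mu^2}\Big)=O(a).
\]

For the horizon \eqref{eq:horizon} with $\epsilon\le1$, we have $T=\Omega(nm^2/(\eta V^2))$. Since $V^2\le n\mu^2$, this is $\Omega(m\tilde T_2)$, so $T\ge\tilde T_2$. Item 7 gives
\[
1\ge\eta^2\sigma_b^2V^2T=\Omega\big(n\mu^2/(mV^2)\big).
\]
Thus $a=\Omega(m)$. In particular $a\ge1$, and $a+\sqrt{a\log(2/\delta)}\le2a\log(2/\delta)$.
\end{proof}

\noindent\textbf{The square-root term for short horizons.} This remark is not needed for the theorems. It shows that $\edp=O(a\log(2/\delta))$ fails for the parameters of Section~\ref{sec:example}.

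Let $S$ have balanced labels, $y_1=1$, and noise patches of norm $s$ that are orthogonal to each other and to $\bmu$. Let $S'$ be $S$ with $\bxi_1$ replaced by $\mathbf 0$. For $S$, part (a) of Lemma~\ref{lem:event} holds by construction, and the other parts hold with probability at least $1-\delta$ by the same proof. Put
\[
Y=\sum_r\ip{\bw_{1,r}^{(\tau)}}{\bxi_1},\qquad Y_0=\sum_r\ip{\bp_{1,r}^{(\tau)}}{\bxi_1}.
\]
By \eqref{eq:nu}, $Y_0$ is a centered Gaussian with standard deviation $\Theta(m^{-1/2})$. On $S'$ we have $Y=Y_0$, and on $S$ we have $Y=Y_0+\sum_r\rho_{1,r,1}^{(\tau)}$. The count in \eqref{eq:count}, applied to $\bxi_1$, shows that the last sum is $\Omega(\tau\eta s^2/n)=\Omega(\sqrt{a/m})$ with probability at least $1-\delta$.

So $\PP(Y>0)$ equals $1/2$ on $S'$ and is at least $1/2+c\sqrt a-\delta$ on $S$. Any $(\edp,\delta)$-DP guarantee on bounded datasets must therefore have $\edp=\Omega(\sqrt a)=\Omega(n^{-0.05})$, whereas $a\log(2/\delta)=O(n^{-0.1}\log n)$.

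\end{document}
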